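\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\PT}{\mathrm{P}_T}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Controllability with singular memory]{An elementary proof of a controllability theorem for an evolution equation with singular memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, singular memory kernel, analytic resolvent family}
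\subjclass[2020]{93B05, 45J05, 34H05}

\begin{abstract}
Arora and Ponce proved that a semilinear evolution equation with the memory kernel $\alpha e^{-\beta t}t^{\nu-1}/\Gamma(\nu)$, where $\alpha>0$, $\beta\ge0$ and $0<\nu<1$, is approximately controllable whenever its linear part is. They assume a sectorial operator with compact resolvent, an integrably bounded Carath\'eodory nonlinearity, a super-reflexive state space and a separable Hilbert control space. We give a short proof that uses no fixed point theorem, duality mapping, controllability Gramian or weak compactness, and that allows arbitrary Banach spaces of states and controls. The resolvent family is analytic in time, so the linear system can be steered during an arbitrarily short final interval, and on such an interval the nonlinearity has little effect.
\end{abstract}
\maketitle

\section{Introduction}

This note concerns the control system
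\begin{equation}\label{SEq}
\left\{
\begin{aligned}
w'(t)&=\A w(t)+\int_0^t\kappa(t-s)\A w(s)\dd s+\B u(t)+f(t,w(t)),\quad 0<t\le T,\\
w(0)&=\zeta,
\end{aligned}
\right.
\end{equation}
on the interval $J=[0,T]$, with the kernel
$$\kappa(t)=\alpha e^{-\beta t}\frac{t^{\nu-1}}{\Gamma(\nu)},\qquad \alpha>0,\quad \beta\ge0,\quad 0<\nu<1.$$
Here $\W$ and $\UU$ are Banach spaces, $\A$ is a densely defined sectorial operator on $\W$ with compact resolvent, $\B:\UU\to\W$ is linear and bounded, and $u\in\LL^2(J;\UU)$. The \emph{linear system} is \eqref{SEq} with $f=0$. Such equations model viscoelasticity and heat conduction with memory, see \cite{Pr}. For the controllability of linear equations with memory we refer to \cite{HaPa,Pa}.

The main theorem of Arora and Ponce \cite[Theorem 3.11]{AP} says that \eqref{SEq} inherits approximate controllability from the linear system, provided that $f$ is a Carath\'eodory function bounded by an integrable function of $t$, $\W$ is super-reflexive and $\UU$ is a separable Hilbert space. Their proof follows the regularization method of \cite{Ma,PH}, which is also used in the more recent paper \cite{JAM}. One renorms $\W$, inverts a nonlinear operator built from the Gramian and the duality mapping, and shows that the inverse is continuous. Schauder's theorem then gives a controlled trajectory for each value of a regularization parameter, and the parameter is removed by weak compactness in $\LL^1(J;\W)$ and $\W^*$.

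Two other methods are known for results of this type. The first, in the spirit of Naito and Seidman \cite{NS}, chooses the control as a continuous function of the unknown nonlinear term, and again closes the loop by Schauder's theorem. The second lets the system run freely until shortly before $T$ and then steers it as if it were linear. This device appears in Bashirov and Ghahramanlou \cite{BG}, and in Henr\'iquez and Pinaud \cite{HP}, who attribute it to Wang \cite{Wa}. It needs the linear system to be controllable on arbitrarily short intervals. Arora and Ponce impose exactly this additional hypothesis in their statement for general Banach spaces \cite[Theorem 3.15]{AP}.

Our observation is that for \eqref{SEq} the additional hypothesis is automatic. The contour integral that defines the resolvent family is analytic in $t$, so the closure of the linear reachable space does not depend on the control time (Lemma \ref{late}). The theorem of Arora and Ponce then follows, for all Banach spaces $\W$ and $\UU$, by subtracting two mild solutions (Theorem \ref{main}). The control is chosen once, before the controlled trajectory is constructed. Thus it need not depend continuously on anything, there is no loop to close, and there is no parameter to remove.

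The ingredients are classical, and we claim only their combination. The time independence of approximate controllability for analytic semigroups goes back to Fattorini \cite{Fa}. The contour construction is standard \cite{Pr} and is used in \cite{AP}. We obtain mild solutions by Tonelli's delay method \cite{To}. All these steps are proved below, from Cauchy's theorem, uniqueness of Laplace transforms, dominated convergence and the Arzel\`a--Ascoli theorem. No result of \cite{AP} is used.

Sections \ref{s2} and \ref{s3} contain the whole proof, and Section \ref{s4} gives an example. The Appendix, which is not needed for the main theorem, treats the variants in \cite{AP} where $f$ is only locally bounded. There we do use Schauder's theorem.

We write $\mathrm R(\mu,\A)=(\mu\mathrm I-\A)^{-1}$, $(g*h)(t)=\int_0^tg(t-s)h(s)\dd s$ and $s^+=\max\{s,0\}$. The space of bounded operators on $\W$ is $\mathcal L(\W)$. If $\W$ is real, resolvents are taken in its complexification.

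\section{Resolvent and mild solutions}\label{s2}

The following assumption is in force throughout.
\begin{itemize}
\item[\textbf{(A)}] $\A$ is closed and densely defined, with compact resolvent. There are $\theta\in(0,\pi/2)$ and $K>0$ such that every $\mu\ne0$ with $|\arg\mu|\le\pi/2+\theta$ lies in the resolvent set and satisfies $\|\mathrm R(\mu,\A)\|\le K/|\mu|$.
\end{itemize}
The standing assumption of \cite{AP}, sectoriality of angle $\nu\pi/2$ with compact resolvent, gives (A) for every $\theta\in(0,\nu\pi/2)$.

Put $a=1+1*\kappa$. A \emph{resolvent family} is a strongly continuous map $\GG:[0,\infty)\to\mathcal L(\W)$, with $\GG(0)=\mathrm I$, whose values commute with $\A$ and satisfy
\begin{equation}\label{REq}
\GG(t)y=y+\int_0^ta(t-s)\GG(s)\A y\dd s,\qquad y\in D(\A),\ t\ge0.
\end{equation}
There is at most one such family \cite[Section 1]{Pr}, so the one constructed next is the family $\GG^\nu_{\alpha,\beta}$ of \cite{AP}.

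\begin{lem}\label{res}
The resolvent family exists, and $N:=\sup_{t\in J}\|\GG(t)\|$ is finite. On $(0,\infty)$ it is analytic in the operator norm and its values are compact operators.
\end{lem}

\begin{proof}
Let $m(\lambda)=1+\alpha(\lambda+\beta)^{-\nu}$, so that $m(\lambda)/\lambda$ is the Laplace transform of $a$. Put $\phi=\theta/2$ and
$$D_r=\{\lambda\in\mathbb C:|\lambda|\ge r,\ |\arg\lambda|\le\pi/2+\phi\},$$
and let $\Gamma_r$ be the boundary of $D_r$, oriented upwards. Since $m(\lambda)\to1$ as $|\lambda|\to\infty$, we can fix $r>0$ with $m\ne0$ and $|\arg m|<\phi$ on $D_r$. By (A),
$$H(\lambda):=(\lambda\mathrm I-m(\lambda)\A)^{-1}=\frac1{m(\lambda)}\mathrm R\Big(\frac{\lambda}{m(\lambda)},\A\Big)$$
is holomorphic near $D_r$, has compact values, and satisfies $\|H(\lambda)\|\le K/|\lambda|$ on $D_r$. Define $\GG(0)=\mathrm I$ and
\begin{equation}\label{contour}
\GG(t)=\frac1{2\pi i}\int_{\Gamma_r}e^{\lambda t}H(\lambda)\dd\lambda,\qquad t>0.
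\end{equation}
For complex $t\neq0$ with $|\arg t|<\phi$ we have $|e^{\lambda t}|\le e^{-|\lambda t|\sin(\phi-|\arg t|)}$ on the two rays of $\Gamma_r$. The integral therefore converges in the operator norm, locally uniformly in this sector. This gives analyticity and compactness. If $\W$ is real, symmetry under conjugation shows that $\GG(t)$ preserves $\W$ for $t>0$.

For $t\ge T$, formula \eqref{contour} gives $\|\GG(t)\|\le Ce^{rt}$. For $0<t\le T$, Cauchy's theorem lets us replace $r$ by $rT/t$, and the substitution $z=\lambda t$ yields
$$\|\GG(t)\|\le\frac K{2\pi}\int_{\Gamma_{rT}}|e^z|\,\frac{|\mathrm dz|}{|z|}.$$
Hence $N<\infty$. For real $\lambda>r$, Fubini's theorem and Cauchy's formula in $D_r$ give
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda t}\GG(t)\dd t=\frac1{2\pi i}\int_{\Gamma_r}\frac{H(z)}{\lambda-z}\dd z=H(\lambda).
\end{equation}
Since $H(\lambda)y=y/\lambda+(m(\lambda)/\lambda)H(\lambda)\A y$ for $y\in D(\A)$, uniqueness of Laplace transforms proves \eqref{REq}. By \eqref{REq}, $\GG(t)y\to y$ as $t\to0^+$ for $y\in D(\A)$, and then for all $y\in\W$ by density and $N<\infty$. Finally, $\GG(t)$ commutes with the closed operator $\A$ because every $H(\lambda)$ does.
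\end{proof}

\begin{lem}\label{comp}
For every $\gamma\in\LL^1(J;\mathbb R^+)$, the set
$$\{\GG*g:\ g\in\LL^1(J;\W),\ \|g(s)\|\le\gamma(s)\text{ a.e.}\}$$
is a relatively compact subset of $C(J;\W)$.
\end{lem}

\begin{proof}
Set $\GG(t)=0$ for $t<0$. For $t,t'\in J$,
$$\|(\GG*g)(t')-(\GG*g)(t)\|\le\int_0^T\|\GG(t'-s)-\GG(t-s)\|\gamma(s)\dd s.$$
The integrand is at most $2N\gamma(s)$, and for $s\ne t$ it tends to $0$ as $t'\to t$. So the set is equicontinuous.

Fix $t\in(0,T]$ and let $\GG_n$ equal $\GG(kt/n)$ on $((k-1)t/n,kt/n]$ for $1\le k\le n$. Then $(\GG_n*g)(t)=\sum_{k=1}^n\GG(kt/n)y_k$ with $\|y_k\|\le\|\gamma\|_{\LL^1}$, so this vector lies in a compact set independent of $g$. Its distance from $(\GG*g)(t)$ is at most $\int_0^t\|\GG(s)-\GG_n(s)\|\gamma(t-s)\dd s$, which tends to $0$ by dominated convergence. Thus the values $(\GG*g)(t)$ form a totally bounded set, and the Arzel\`a--Ascoli theorem applies.
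\end{proof}

Our hypotheses on $f:J\times\W\to\W$ are those of \cite{AP}.
\begin{itemize}
\item[\textbf{(F1)}] $f(t,y)$ is continuous in $y$ for a.e.\ $t$, and strongly measurable in $t$ for every $y$.
\item[\textbf{(F2)}] For some $\gamma\in\LL^1(J;\mathbb R^+)$ we have $\|f(t,y)\|\le\gamma(t)$ for a.e.\ $t$ and all $y$.
\end{itemize}
If $w\in C(J;\W)$, then $f(\cdot,w(\cdot))$ is strongly measurable, as one sees from (F1) by approximating $w$ with step functions.

\begin{Def}
A \emph{mild solution} of \eqref{SEq} is a function $w\in C(J;\W)$ such that
\begin{equation}\label{mild}
w(t)=\GG(t)\zeta+\int_0^t\GG(t-s)\big[\B u(s)+f(s,w(s))\big]\dd s,\qquad t\in J.
\end{equation}
\end{Def}

\begin{pro}\label{exist}
Under \textup{(A)}, \textup{(F1)} and \textup{(F2)}, a mild solution exists for every $\zeta\in\W$ and $u\in\LL^2(J;\UU)$.
\end{pro}

\begin{proof}
The function $x=\GG(\cdot)\zeta+\GG*\B u$ is continuous by Lemmas \ref{res} and \ref{comp}. Define $w_n\in C(J;\W)$ by $w_n(0)=\zeta$ and
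$$w_n(t)=x(t)+\int_0^t\GG(t-s)f\big(s,w_n((s-T/n)^+)\big)\dd s.$$
This is an explicit recursion, since for $t\le(k+1)T/n$ the right side involves $w_n$ only on $[0,kT/n]$. By (F2) and Lemma \ref{comp}, a subsequence converges uniformly to some $w\in C(J;\W)$. Along it, $w_n((s-T/n)^+)\to w(s)$ for every $s$. Now (F1), (F2) and dominated convergence give \eqref{mild}.
\end{proof}

\section{Controllability of the systems}\label{s3}

\begin{Def}
The system \eqref{SEq} is \emph{approximately controllable on $J$} if, for all $\zeta,\zeta_1\in\W$ and $\varepsilon>0$, some control $u\in\LL^2(J;\UU)$ has a mild solution $w$ with $w(0)=\zeta$ and $\|w(T)-\zeta_1\|<\varepsilon$.
\end{Def}

\subsection{Linear control problem}
Put
$$\PT u=\int_0^T\GG(T-s)\B u(s)\dd s,\qquad \mathbb Y=\overline{\operatorname{span}}\,\{\GG(t)\B v:\ t>0,\ v\in\UU\}.$$
The final state of the linear system is $\GG(T)\zeta+\PT u$. So that system is approximately controllable on $J$ exactly when $\PT$ has dense range.

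\begin{lem}\label{late}
For every $\tau\in[0,T)$, the closure of
$$\{\PT u:\ u\in\LL^2(J;\UU),\ u=0\text{ a.e.\ on }[0,\tau]\}$$
is $\mathbb Y$. In particular, the linear system is approximately controllable on $J$ if and only if $\mathbb Y=\W$, and then each of these sets is dense in $\W$.
\end{lem}

\begin{proof}
Call the closure $\mathbb Y_\tau$. It is a closed subspace, and $\mathbb Y_\tau\subseteq\mathbb Y$ because the integrand of $\PT u$ lies in $\mathbb Y$ for $s<T$. Conversely, let $v\in\UU$ and $0<t<T-\tau$. For small $h>0$, the control equal to $v/h$ on $[T-t-h,T-t]$ and to $0$ elsewhere vanishes on $[0,\tau]$. Therefore
$$\GG(t)\B v=\lim_{h\to0^+}\frac1h\int_t^{t+h}\GG(s)\B v\dd s\in\mathbb Y_\tau.$$
By Lemma \ref{res}, the image of $\GG(t)\B v$ in $\W/\mathbb Y_\tau$ is an analytic function of $t>0$. It vanishes on $(0,T-\tau)$, hence for all $t>0$. Thus $\mathbb Y\subseteq\mathbb Y_\tau$. The last assertion follows by taking $\tau=0$.
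\end{proof}

\subsection{Semilinear control problem}
The next theorem contains \cite[Theorem 3.11]{AP}, and also the case (F2) of \cite[Theorem 3.15]{AP}.

\begin{theorem}\label{main}
Let $\W$ and $\UU$ be Banach spaces, and assume \textup{(A)}, \textup{(F1)} and \textup{(F2)}. If the linear system is approximately controllable on $J$, then so is \eqref{SEq}. The control can be supported in an arbitrarily short interval $[\tau,T]$.
\end{theorem}

\begin{proof}
Fix $\zeta,\zeta_1\in\W$ and $\varepsilon>0$. Take any $\tau\in(0,T)$ with $2N\int_\tau^T\gamma(s)\dd s<\varepsilon/2$. By Proposition \ref{exist}, there is a mild solution $w^0$ with initial value $\zeta$ and control $0$. By Lemma \ref{late}, there is a control $u$ that vanishes on $[0,\tau]$ and satisfies
$$\|w^0(T)+\PT u-\zeta_1\|<\varepsilon/2.$$

We continue $w^0|_{[0,\tau]}$ with this control. The function
$$\tilde f(s,y)=\begin{cases}f(s,w^0(s)),&s\le\tau,\\ f(s,y),&s>\tau,\end{cases}$$
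satisfies (F1) and (F2), so Proposition \ref{exist} gives a mild solution $w$ for the data $\zeta,u,\tilde f$. For $t\le\tau$ the right sides of the equations for $w(t)$ and $w^0(t)$ coincide, so $w=w^0$ on $[0,\tau]$. Hence $\tilde f(s,w(s))=f(s,w(s))$ on all of $J$, and $w$ is a mild solution of \eqref{SEq} with control $u$.

Subtracting the equations \eqref{mild} for $w$ and $w^0$ at time $T$, we get
$$w(T)-w^0(T)-\PT u=\int_\tau^T\GG(T-s)\big[f(s,w(s))-f(s,w^0(s))\big]\dd s.$$
The right side has norm at most $2N\int_\tau^T\gamma(s)\dd s<\varepsilon/2$. Therefore $\|w(T)-\zeta_1\|<\varepsilon$.
\end{proof}

\section{Application}\label{s4}

We consider the heat equation of \cite[Section 4]{AP}, now with a localized control and with the nonreflexive space $\LL^1$ among the state spaces.

\begin{Ex}
Let $\omega\subseteq(0,\pi)$ be a nonempty open interval, let $h:J\times\mathbb R\to\mathbb R$ be bounded and continuous, and let $\W=\UU=\LL^p(0,\pi)$ with $1\le p<\infty$. Then the system
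$$w_t=w_{\xi\xi}+\kappa*w_{\xi\xi}+\mathbf 1_\omega u+h(t,w),\qquad w(t,0)=w(t,\pi)=0,$$
is approximately controllable on $J$.

Indeed, (F1) and (F2) hold, and the Dirichlet operator $\A=\partial_\xi^2$ satisfies (A). Its resolvent is holomorphic apart from simple poles at $-n^2$, $n\ge1$, with residues $y\mapsto\frac2\pi\big(\int_0^\pi ye_n\big)e_n$, where $e_n(\xi)=\sin n\xi$. Suppose that $\varphi\in\W^*$ annihilates $\mathbb Y$. By \eqref{laplace}, $\langle\varphi,\mathrm R(\mu,\A)(\mathbf 1_\omega e_n)\rangle$ vanishes for large real $\mu$, hence on the whole resolvent set. The residue at $-n^2$ gives $\langle\varphi,e_n\rangle\int_\omega e_n^2=0$. All sine coefficients of $\varphi$ therefore vanish, and $\varphi=0$. So $\mathbb Y=\W$, and Lemma \ref{late} and Theorem \ref{main} apply.
\end{Ex}

\section{Concluding remarks}

Each hypothesis of Theorem \ref{main} has a definite role. Compactness of the resolvent serves only to produce mild solutions. Sectoriality gives the analyticity that moves the control into $[\tau,T]$. The bound (F2) makes the nonlinear error on $[\tau,T]$ small, however large the control is. The form of $\kappa$ enters the proof only through Lemma \ref{res}. The theorem therefore holds for \eqref{mild} with any strongly continuous family $\GG$, with $\GG(0)=\mathrm I$, that is analytic and compact-valued on $(0,\infty)$. The argument gives no estimate of the cost of the control.

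\appendix
\section{Locally bounded nonlinearities}

In \cite{AP} the following weakening of (F2) is also considered.
\begin{itemize}
\item[\textbf{(F3)}] For every $r>0$ there is $\gamma_r\in\LL^1(J;\mathbb R^+)$ with $\|f(t,y)\|\le\gamma_r(t)$ for a.e.\ $t$ and all $\|y\|\le r$.
\end{itemize}
This condition alone cannot replace (F2) in Theorem \ref{main}. The next example also shows that the parenthetical alternative (F3) in \cite[Theorem 3.15]{AP} needs a further hypothesis.

\begin{Ex}
Let $\W=\mathbb R^2$, $\UU=\mathbb R$, and
$$\A w=(w_2-w_1,-w_2),\qquad \B v=(0,v),\qquad f(t,w)=((w_2-w_1)^2,0).$$
Then (A), (F1) and (F3) hold. By \eqref{REq}, $\GG(t)\B1=(0,1)+t(1,-1)+o(t)$ as $t\to0^+$, so $\mathbb Y=\mathbb R^2$. By Lemma \ref{late}, the linear system is approximately controllable on every interval $[0,t]$ with $t>0$. On the other hand, \eqref{REq} and \eqref{mild} give $w=\zeta+a*\A w+1*(\B u+f(\cdot,w))$. With $y=w_2-w_1$, the first component yields
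$$w_1(T)-w_1(0)=\int_0^T\big[a(T-s)y(s)+y(s)^2\big]\dd s\ge-\frac14\int_0^Ta(s)^2\dd s$$
for every control and every mild solution. Thus \eqref{SEq} is not approximately controllable.
\end{Ex}

The positive result \cite[Theorem 3.14]{AP} adds a smallness condition and a bound on certain linear trajectories. Let $\UU$ be a Hilbert space. For $\varphi\in\W^*$ put $u_\varphi(s)=\B^*\GG(T-s)^*\varphi$ and $F(t)\varphi=(\GG*\B u_\varphi)(t)$. The bound reads as follows.
\begin{itemize}
\item[\textbf{(F)}] There is $L\ge1$ with $\|F(t)\varphi\|\le L\|F(T)\varphi\|$ for all $t\in J$ and $\varphi\in\W^*$.
\end{itemize}
The trajectory must now stay in a given ball, which the proof of Theorem \ref{main} does not ensure. We use instead a finite-net argument in the spirit of \cite{NS}, together with Schauder's theorem: a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact. In \cite{AP} the following result is stated for super-reflexive $\W$ and with $2L$ in place of $L$ in \eqref{small}.

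\begin{theorem}
Let $\W$ be a Banach space and $\UU$ a Hilbert space. Assume \textup{(A)}, \textup{(F1)}, \textup{(F3)}, \textup{(F)}, and approximate controllability of the linear system on $J$. Let $\zeta,\zeta_1\in\W$ and $r>0$ satisfy
\begin{equation}\label{small}
c+L(\|\zeta_1\|+c)\le r,\qquad\text{where }c=N\|\zeta\|+N\|\gamma_r\|_{\LL^1}.
\end{equation}
Then for every $\varepsilon>0$ some control has a mild solution with $w(0)=\zeta$ and $\|w(T)-\zeta_1\|<\varepsilon$.
\end{theorem}

\begin{proof}
If $\varphi$ annihilates the range of $F(T)$, then $\|u_\varphi\|_{\LL^2}^2=\langle\varphi,F(T)\varphi\rangle=0$. Hence $\langle\varphi,\PT u\rangle=(u,u_\varphi)_{\LL^2}=0$ for all $u$, and $\varphi=0$. So the range of $F(T)$ is a dense subspace.

Let $Q$ be the closed ball of radius $r$ about $0$ in $C(J;\W)$. For $w\in Q$ put
$$Sw=\GG(\cdot)\zeta+\GG*f(\cdot,w),\qquad k(w)=\zeta_1-(Sw)(T).$$
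The map $S$ is continuous by dominated convergence, $S(Q)$ is relatively compact by Lemma \ref{comp}, and $\|Sw\|\le c$. Thus $k(Q)$ is a relatively compact subset of the closed ball of radius $\rho=\|\zeta_1\|+c$ about $0$. By density, it is covered by finitely many open $\varepsilon$-balls with centres $F(T)\varphi_i$ of norm at most $\rho$.

Let $\varphi(w)$ be the convex combination of the $\varphi_i$ with weights proportional to $(\varepsilon-\|k(w)-F(T)\varphi_i\|)^+$. The weights are continuous in $w$, and
$$\|F(T)\varphi(w)\|\le\rho,\qquad\|F(T)\varphi(w)-k(w)\|<\varepsilon.$$
By (F) and \eqref{small}, the continuous map $w\mapsto Sw+F(\cdot)\varphi(w)$ sends $Q$ into $Q$. Its range is relatively compact, so it has a fixed point $w$. This is a mild solution with control $u_{\varphi(w)}$, and $w(T)-\zeta_1=F(T)\varphi(w)-k(w)$ has norm less than $\varepsilon$.
\end{proof}

\end{document}
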